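# Ensemble sampling for linear bandits: fixed ensembles give $\sqrt T$ regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that linear ensemble sampling needs no logarithm of the horizon, either in its ensemble size or in its regret. On any compact action set in $d$ dimensions, the algorithm of Janz, Litvak and Szepesvári, run with order $d\log d$ models and a fixed deterministic sequence of perturbation scales, has expected regret at most of order $(d\log d)^{3/2}\sqrt T$ for every $T$. The best previous bound for an ensemble that is never resampled was $(d\log T)^{3/2}\sqrt T$, with order $d\log T$ models. We also show that $200d$ models already give regret $\mathrm{poly}(d)\sqrt T$. This ensemble size is optimal up to a constant factor, and so is this dependence on $T$.

## 1 Introduction

Ensemble sampling (Lu and Van Roy, 2017) trains several models on differently perturbed copies of the same data. In each round it acts greedily for one of them, drawn at random. Each perturbation is drawn once, when its observation arrives, and is kept from then on. This persistence allows incremental training, which makes the method attractive in deep reinforcement learning (Osband et al., 2016). It also complicates the analysis, because the data depend on the perturbations that must drive later exploration.

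For $d$-dimensional stochastic linear bandits with horizon $T$, Janz, Litvak and Szepesvári (2024) proved that order $d\log T$ models give regret of order $(d\log T)^{5/2}\sqrt T$. Janz, Akhavan and Szepesvári (2026) lowered the exponent to $3/2$ for Gaussian perturbations, matching the standard bound for Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Hwang and Oh (2026) then reduced the ensemble size to order $d\log d+d\log\log T$ by repeatedly discarding and redrawing the perturbations. In all three results, both the ensemble size and the ratio of the regret bound to $\sqrt T$ diverge with $T$.

We remove both dependencies. For the algorithm of Janz et al. (2024), changing only its inputs, we prove that order $d\log d$ models give
$$\mathbb E R(T)\lesssim (d\log d)^{3/2}\sqrt T\qquad\text{for every }T .$$
The learner is given neither a horizon nor a confidence level, and it never resamples or enlarges its ensemble.

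The factors of $d\log T$ in earlier analyses have a common source. The design matrix is only known to lie between $I$ and $(1+T)I$, and the confidence radius, the elliptical potential and the covering argument each pay for this range. We interleave the perturbation scales, multiplying the base scale by $2^q$ in about one round in $8^q$. We show that the design matrix at any given time is then, with high probability, within a horizon-independent factor of a *deterministic* matrix. All three arguments can be carried out relative to that matrix.

## 2 Linear ensemble sampling

This section gives the setting, the algorithm and the results, and then compares these with earlier work. Our notation is as follows.

**Sets and constants.** Let $\mathbb N=\{0,1,\dots\}$, $\mathbb N^+=\mathbb N\setminus\{0\}$ and $[n]=\{1,\dots,n\}$. The letter $C$ denotes a universal constant whose value may change between occurrences. Throughout,
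$$D=d\log(2d).$$

**Vectors and matrices.** The Euclidean unit ball and sphere are $\mathbb B_2^d$ and $\mathbb S_2^{d-1}$. For a positive definite $A$ we put $\|v\|_A=(v^{\mathsf T}Av)^{1/2}$. The symbol $\preceq$ denotes the positive semidefinite order.

**Probability.** The uniform distribution on $B$ is $\mathcal U(B)$. We use Ville's inequality: a nonnegative supermartingale $(M_t)_{t\in\mathbb N}$ satisfies $\mathbb P(\sup_t M_t\ge a)\le \mathbb EM_0/a$ for every $a>0$.

### 2.1 Problem setting: stochastic linear bandits

A nonempty compact action set $\mathcal X\subset\mathbb B_2^d$ and an unknown parameter $\theta^\star\in\mathbb B_2^d$ are fixed. In round $t\in\mathbb N^+$ the learner plays $X_t\in\mathcal X$ and observes $Y_t$. Let $\mathcal F_t$ be generated by all observations and all of the learner's random draws up to the end of round $t$. Let $\mathcal F_t^+$ also include the draws used to select $X_{t+1}$. Our noise assumption is that of Janz et al. (2024).

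**Assumption 1.** For every $t$, we have $Y_t=\langle X_t,\theta^\star\rangle+Z_t$, where $\mathbb E[e^{aZ_t}\mid\mathcal F^+_{t-1}]\le e^{a^2/2}$ almost surely for all $a\in\mathbb R$.

Fix an optimal action $x^\star$. The gap of an action and the regret are
$$\Delta(x)=\langle x^\star-x,\theta^\star\rangle\in[0,2],\qquad R(T)=\sum_{t=1}^T\Delta(X_t).$$
For $T\ge d^2$, every learner has expected regret at least of order $d\sqrt T$ on some instance (Lattimore and Szepesvári, 2020, Chapter 24).

### 2.2 Algorithm: linear ensemble sampling with interleaved scales

The following is Algorithm 1 of Janz et al. (2024), with regularisation parameter $\lambda=1$.

> **Algorithm 1** (linear ensemble sampling).
>
> *Input:* an ensemble size $m$ and scales $r_0,r_1,\ldots>0$.
>
> Draw $S_0^1,\dots,S_0^m$ independently from $\mathcal U(\sqrt d\,\mathbb S_2^{d-1})$. Set $V_0=I$, $\hat\theta_0=0$ and $\tilde\theta_0^j=S_0^j$. For $t\in\mathbb N^+$:
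>
> 1. Draw $(\xi_t,J_t)\sim\mathcal U(\{\pm1\}\times[m])$ and set $\theta_t=\hat\theta_{t-1}+r_{t-1}\xi_t\tilde\theta_{t-1}^{J_t}$.
> 2. Play $X_t\in\arg\max_{x\in\mathcal X}\langle x,\theta_t\rangle$ and observe $Y_t$.
> 3. Draw $U_t^1,\dots,U_t^m$ independently from $\mathcal U([-1,1])$ and set $S_t^j=S_{t-1}^j+U_t^jX_t$.
> 4. Set $V_t=V_{t-1}+X_tX_t^{\mathsf T}$, $\hat\theta_t=V_t^{-1}\sum_{i\le t}Y_iX_i$ and $\tilde\theta_t^j=V_t^{-1}S_t^j$.

Every draw is independent of the past, and ties are broken by a fixed measurable rule. Given a base scale $r\ge1$, we use the scales
$$r_{t-1}=r\,2^{\nu(t)},\qquad \nu(t)=\max\{q\in\mathbb N: 8^q\text{ divides }t\}.\tag{1}$$
Seven rounds in eight thus use the scale $r$. The sequence is unbounded, but its mean square over any initial segment is at most $2r^2$. It resembles the universal restart schedule of Luby, Sinclair and Zuckerman (1993).

### 2.3 Regret bound for linear ensemble sampling

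**Theorem 1.** *There are universal constants $C_0,C>0$ for which the following holds. Under Assumption 1, run Algorithm 1 with $m\ge200d$ and the scales (1), for any $r\ge1$. Fix $T\in\mathbb N^+$ and $\delta\in(0,1]$, and put $\ell=C_0D+\log(m/\delta)$. Then, with probability at least $1-\delta$,*
$$R(T)\le C\,e^{40\ell/m}\,r\,\ell\,\Big(1+\frac{\sqrt\ell}{r}\Big)^{5/2}\sqrt T .$$

The conditions on $m$ and $r$ involve neither $T$ nor $\delta$, so the bound can be integrated over $\delta$. The next two statements are proved in Appendix C.

**Corollary 2.** *In the setting of Theorem 1, the following hold for every $T\in\mathbb N^+$.*

1. *If $r=\sqrt D$ and $m=\lceil300D\rceil$, then*
$$\mathbb ER(T)\le C\,(d\log 2d)^{3/2}\sqrt T .$$
2. *If $r=\sqrt D$ and $200d\le m\le\lceil300D\rceil$, then*
$$\mathbb ER(T)\le C\,(2d)^{Cd/m}(d\log 2d)^{3/2}\sqrt T .$$
3. *Let $L\ge D+\log(1/\delta)$, $r=\sqrt L$ and $m=\lceil300L\rceil$. Then $R(T)\le CL^{3/2}\sqrt T$ with probability at least $1-\delta$. If moreover $L\ge D+\log(\log_2(4T)/\delta)$, then with probability at least $1-\delta$ we have $R(\tau)\le CL^{3/2}\sqrt\tau$ for all $\tau\in[T]$.*

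By part 2, $200d$ models give regret $\mathrm{poly}(d)\sqrt T$, and $O(d/\varepsilon)$ models come within a factor $O(d^\varepsilon)$ of part 1. An ensemble size of order $d$, unbounded scales and the random signs are each needed for such guarantees.

**Proposition 3.** *Consider Algorithm 1 with any deterministic positive scales.*

1. *Let $m<d$ and $\mathcal X=\mathbb B_2^d$, with $X_t=0$ whenever $\theta_t=0$. On some instance, $\mathbb ER(T)\ge(1-\sqrt{m/d})\,T$.*
2. *If $r_0,\dots,r_{T-1}\le\bar r$ for some $\bar r\ge1$, then $\mathbb ER(T)\ge(4\bar r)^{-m}(T-1)/8$ on an instance with $d=1$.*
3. *If every $\xi_t$ is replaced by $+1$, then $\mathbb ER(T)\ge2^{-m-1}T$ on an instance with $d=1$.*

Part 1 is a version of the lower bound of Janz et al. (2026), included for completeness.

**Remark 1.** Janz et al. (2024, Remark 3) note that their ensemble size must be chosen for a given horizon, and consider restarting or growing the ensemble as remedies. Corollary 2 shows that one fixed ensemble serves all horizons.

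**Remark 2.** Theorem 1 also holds when $S_0^j$ and $U_t^j$ are standard Gaussian (see Remark 8). For either choice of distributions, a larger ensemble increases the bound only through the term $\log m$ in $\ell$.

### 2.4 Comparison to related results

**Remark 3.** Relative to Janz et al. (2024), Corollary 2 removes a factor of $d\log T$ from the regret and replaces every remaining $\log T$ by $\log 2d$, including the one in the ensemble size. Lee and Oh (2024) obtained regret of order $(d\log T)^{3/2}\sqrt T$ for finite action sets, with order $|\mathcal X|\log T$ models.

**Remark 4.** The closest result is that of Janz et al. (2026). With Gaussian perturbations, no random signs and $m\ge2000\,d\log(T/\delta)$, they obtain worst-case regret of order $(d\log T)^{3/2}\sqrt T$ when $1/\delta$ is at most polynomial in $T$. Such a bound improves on the trivial bound $2T$ only when $T\gtrsim d^3$. In that range, our regret bound and ensemble size are never larger in order than theirs, and both ratios tend to zero as $T\to\infty$.

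**Remark 5.** Hwang and Oh (2026) obtain regret $d^{3/2}\sqrt T$, up to logarithms in $d$ and $T$, with order $d\log d+d\log\log T+\log(1/\delta)$ models. Whenever the design matrix has doubled in some direction, they redraw each $S_t^j$ from $\mathcal N(0,V_t)$. This lets them localise the covering argument to an epoch. We use a similar localisation in Section 3.3, without resampling. Their result allows changing action sets, which ours does not.

**Remark 6.** Outside ensemble sampling, expected regret $O(d\sqrt T)$ on fixed action sets is attained by phased elimination (Wang, 2026) and by staged Gaussian sampling (Gopalan, 2026). Both have a better dependence on $d$ than Corollary 2. Both restart their estimator in each phase and keep the actions within a phase independent of that phase's rewards. Algorithm 1 has no such independence.

## 3 Analysis of linear ensemble sampling

We divide time into geometrically growing blocks and prove two implications. First, if the ensemble behaves well, then the design matrix is close to a deterministic matrix. This *comparison theorem* is stated in Section 3.1 and proved in Appendix A. Second, if the design matrix is close to that deterministic matrix, then the ensemble is unlikely to behave badly. This is proved in Sections 3.3 and 3.4. Section 3.2 shows that the two implications compose to a contraction, which gives Theorem 1. The hypotheses of Theorem 1 are in force throughout.

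### 3.1 Comparison theorem: a deterministic proxy for the design matrix

Let $n_{-1}=0$ and $n_k=8^k$ for $k\in\mathbb N$. Block $k$ is the set of rounds $\mathcal T_k=\{n_{k-1}+1,\dots,n_k\}$. For $q,k\in\mathbb N$ and $v\in\mathbb R^d$, define
$$f_q(v)=\max_{x\in\mathcal X}\Big\{|\langle x,v\rangle|-\frac{\Delta(x)}{2^qr}\Big\},\qquad \Psi_k(v)=\Big(\|v\|_2^2+\sum_{q=0}^\infty8^{k-q}f_q(v)^2\Big)^{1/2}.$$
Each $f_q$ is convex and even, and
$$0\le|\langle x^\star,v\rangle|\le f_0(v)\le f_1(v)\le\dots\le\|v\|_2.\tag{2}$$
The $\ell^2$-norm is convex, and it is monotone on nonnegative sequences. Hence $\Psi_k$ is a finite, even, convex function with $\Psi_k(0)=0$, and $\{\Psi_k\le1\}$ is a symmetric convex body.

John's theorem (John, 1948) states that every symmetric convex body in $\mathbb R^d$ contains a centred ellipsoid whose dilation by $\sqrt d$ contains the body. We may therefore fix a positive definite matrix $H_k$ with
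$$\{v:\|v\|_{H_k}\le1\}\subset\{v:\Psi_k(v)\le1\}\subset\{v:\|v\|_{H_k}\le\sqrt d\}.\tag{3}$$
This matrix is deterministic: it depends only on $\mathcal X$, $\theta^\star$, $r$ and $k$. The *distortion* of block $k$ is the finite random variable
$$K_k=\min\{K\ge1:\ K^{-1}H_k\preceq V_{n_{k-1}}\ \text{and}\ V_{n_k}\preceq KH_k\}.$$

For $p=(\xi,j)\in\{\pm1\}\times[m]$, let $\theta_t^p=\hat\theta_{t-1}+r_{t-1}\xi\tilde\theta_{t-1}^j$, and let $X_t^p$ be the action played if $(\xi_t,J_t)=p$. Both are $\mathcal F_{t-1}$-measurable. Put
$$w_t=\|X_t\|_{V_{t-1}^{-1}},\qquad \bar w_t=\Big(\frac1{2m}\sum_p\|X_t^p\|^2_{V_{t-1}^{-1}}\Big)^{1/2},\qquad\bar\Delta_t=\frac1{2m}\sum_p\Delta(X_t^p).$$
Then $w_t\le1$, $\bar w_t^2=\mathbb E[w_t^2\mid\mathcal F_{t-1}]$ and $\bar\Delta_t=\mathbb E[\Delta(X_t)\mid\mathcal F_{t-1}]$. Finally, for $s\ge1$, let
$$\eta(s)=2^{-10}e^{-15s/m},\qquad G(s)=s\,e^{40s/m}\big(1+\sqrt s/r\big)^{3/2}.$$

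**Definition 4.** For $s\ge1$, block $k$ is *$s$-regular* if the following three conditions hold.

- **(R1)** For all $t\in\mathcal T_k$ and $j\in[m]$, both $\|\hat\theta_{t-1}-\theta^\star\|_{V_{t-1}}$ and $\|\tilde\theta^j_{t-1}\|_{V_{t-1}}$ are at most $5\sqrt s$.
- **(R2)** Both $\sum_{t\in\mathcal T_k}w_t^2$ and $\sum_{t\in\mathcal T_k}\bar w_t^2$ are at most $10s$.
- **(R3)** For all $t\in\mathcal T_k$ and $x\in\mathbb R^d$, at least $m/2$ indices $j$ satisfy $|\langle x,\tilde\theta^j_{t-1}\rangle|\ge\eta(s)\|x\|_{V_{t-1}^{-1}}$.

An $s$-regular block is also $s'$-regular for every $s'\ge s$.

**Theorem 5** (Comparison theorem). *The following holds on every sample path, for all $k\in\mathbb N$ and $s\ge1$. If block $i$ is $(s+k-i)$-regular for each $i\in\{0,\dots,k\}$, then*
$$K_k\le C\,d\,s\,G(s)^2\qquad\text{and}\qquad\sum_{t=1}^{n_k}\bar\Delta_t\le C\big(\sqrt s\,G(s)+rs\big)\sqrt{n_k}.$$

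**Remark 7.** The hypothesis weakens with the age of a block, so no union bound over $\log T$ equally weighted blocks is needed. Wang (2026) allocates confidence across phases in a similar way. Comparing a random design matrix with a deterministic one goes back to Lai and Wei (1982), where such a comparison is an assumption. The function $f_q$ is a symmetrised Fenchel conjugate of the scaled gap. Gopalan (2026) uses a related conjugate to define a Gaussian potential.

### 3.2 Proof of Theorem 1: regret bound for linear ensemble sampling

The converse implication, proved in Section 3.3, is the following.

**Theorem 6.** *For every $k\in\mathbb N$ and every deterministic $s\ge25D$,*
$$\mathbb P\big(d\log K_k\le s\ \text{ and block }k\text{ is not }s\text{-regular}\big)\le(m+3)e^{-s}.$$

We also use a standard fact, proved in Appendix B.

**Lemma 7.** *Let $y_t\in[0,1]$ be $\mathcal F_t$-measurable and let $\bar y_t=\mathbb E[y_t\mid\mathcal F_{t-1}]$. For $s>0$ and sums over a fixed finite set of rounds, each of the following holds with probability at least $1-e^{-s}$:*
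$$\textstyle\sum y_t\le2\sum\bar y_t+s,\qquad\qquad\sum\bar y_t\le2\sum y_t+2s .$$

Lastly, applying $\log y\le y$ to $y=\varepsilon s/d$ gives
$$d\log s\le\varepsilon s+d\log(d/\varepsilon)\qquad\text{for all }s,\varepsilon>0.\tag{4}$$

*Proof of Theorem 1.* Let $\kappa\in\mathbb N$ be least with $n_\kappa\ge T$, so that $n_\kappa\le8T$. The constant $C_0\ge25$ is fixed below. Let $\mathcal E$ be the event that, for all $k\in\{0,\dots,\kappa\}$ and all $s\in\ell+(\kappa-k)+\mathbb N$, block $k$ is $s$-regular whenever $d\log K_k\le s$. By Theorem 6,
$$\mathbb P(\mathcal E^c)\le(m+3)e^{-\ell}(1-e^{-1})^{-2}\le6\delta e^{-C_0D}\le\delta/2 .$$

Work on $\mathcal E$. Let $s_*$ be the least element of $\ell+\mathbb N$ such that
$$d\log K_k\le s_*+\kappa-k\qquad\text{for all }k\in\{0,\dots,\kappa\}.\tag{5}$$
It exists because the distortions are finite. By the definition of $\mathcal E$, each block $k\le\kappa$ is $(s_*+\kappa-k)$-regular. We claim that $s_*=\ell$.

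Fix $k\le\kappa$ and put $s=s_*+\kappa-k$. The hypothesis of Theorem 5 holds for this $k$ and $s$. Since $r\ge1$, it follows that
$$K_k\le Cd\,s^{9/2}e^{80s/m}.$$
Using $m\ge200d$, and then (4) with $\varepsilon=1/45$, we get
$$d\log K_k\le d\log(Cd)+\tfrac92d\log s+\tfrac25s\le\tfrac12s+C_1D,$$
where $C_1$ is universal and does not depend on $C_0$.

Take $C_0=\max\{25,\,2C_1+3\}$. Then $s\ge\ell\ge2C_1D+2$, and so $d\log K_k\le s-1$. As $k$ was arbitrary, (5) also holds with $s_*-1$ in place of $s_*$. By minimality, $s_*-1\notin\ell+\mathbb N$, which proves the claim.

Theorem 5, with $k=\kappa$ and $s=\ell$, now shows that on $\mathcal E$,
$$\sum_{t=1}^T\bar\Delta_t\le C\big(\sqrt\ell\,G(\ell)+r\ell\big)\sqrt T\le Ce^{40\ell/m}\,r\ell\,\big(1+\sqrt\ell/r\big)^{5/2}\sqrt T.$$
The last step uses $1+y(1+y)^{3/2}\le(1+y)^{5/2}$ with $y=\sqrt\ell/r$. By Lemma 7 with $y_t=\Delta(X_t)/2$, with probability at least $1-\delta/2$,
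$$R(T)\le2\sum_{t=1}^T\bar\Delta_t+2\log(2/\delta).$$
Since $\log(2/\delta)\le\ell$, a union bound completes the proof. ∎

### 3.3 Proof of Theorem 6: small distortion implies regularity

We need two lemmas about the perturbations. The first is proved in Appendix B and the second in Section 3.4.

**Lemma 8.** *Let $S\sim\mathcal U(\sqrt d\,\mathbb S_2^{d-1})$ and $U\sim\mathcal U([-1,1])$. For all $u\in\mathbb R^d$ and $a,y\in\mathbb R$,*
$$\mathbb Ee^{\langle u,S\rangle}\le e^{\|u\|_2^2/2},\qquad\mathbb Ee^{-\langle u,S\rangle^2}\le(1+2\|u\|_2^2)^{-1/2},$$
$$\mathbb Ee^{aU}\le e^{a^2/6},\qquad\mathbb Ee^{-(y+aU)^2}\le(1+2a^2/3)^{-1/2}.$$

**Lemma 9.** *Fix $u\in\mathbb R^d$, $b\ge1$ and $\rho\in(0,1/8]$. Consider the event that, for some $t\in\mathbb N$ with $1\le\|u\|^2_{V_t}\le b$, at least $m/2$ indices $j$ satisfy $|\langle u,S_t^j\rangle|\le\rho\|u\|_{V_t}$. Its probability is at most*
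$$(1+2\log b)\,\rho^{-2}\,(128\rho)^{m/4}.$$

*Proof of Theorem 6.* Put $K=e^{s/d}$ and $A=K^{-1}H_k$, both of which are deterministic. On the event $\mathcal K=\{d\log K_k\le s\}$,
$$A\preceq V_t\preceq K^2A\qquad\text{for all }n_{k-1}\le t\le n_k.\tag{6}$$
We show that each condition of Definition 4 holds on $\mathcal K$ outside an event of small probability.

*Condition (R1).* We use the method of mixtures (Abbasi-Yadkori et al., 2011). Let $S_t^0=\sum_{i\le t}Z_iX_i$. By Assumption 1 and Lemma 8, for each $j\in\{0,\dots,m\}$ and $u\in\mathbb R^d$, the process
$$\exp\big(\langle u,S_t^j\rangle-\tfrac12\|u\|_{V_t}^2\big)$$
is an $(\mathcal F_t^+)_t$-supermartingale with initial mean at most one. Integrating over $u\sim\mathcal N(0,A^{-1})$ shows that the same is true of
$$\Big(\frac{\det A}{\det(A+V_t)}\Big)^{1/2}\exp\Big(\tfrac12\|S_t^j\|^2_{(A+V_t)^{-1}}\Big).$$
By Ville's inequality, these $m+1$ processes all stay below $e^s$ outside an event of probability at most $(m+1)e^{-s}$. For $t$ as in (6), we have $A+V_t\preceq2V_t\preceq2K^2A$, and therefore
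$$\|S_t^j\|^2_{V_t^{-1}}\le2\|S_t^j\|^2_{(A+V_t)^{-1}}\le2\big(2s+d\log(2K^2)\big)\le10s.\tag{7}$$
Now $\tilde\theta_t^j=V_t^{-1}S_t^j$ and $\hat\theta_t-\theta^\star=V_t^{-1}(S_t^0-\theta^\star)$. Since $\|\theta^\star\|_{V_t^{-1}}\le1$ and $\sqrt{10s}+1\le5\sqrt s$, condition (R1) follows.

*Condition (R2).* We have $\det V_t=(1+w_t^2)\det V_{t-1}$, and $y\le2\log(1+y)$ on $[0,1]$. So (6) gives
$$\sum_{t\in\mathcal T_k}w_t^2\le2\log\frac{\det V_{n_k}}{\det V_{n_{k-1}}}\le4d\log K=4s.$$
By Lemma 7, $\sum_{t\in\mathcal T_k}\bar w_t^2\le10s$ outside a further event of probability at most $e^{-s}$.

*Condition (R3).* Let $\rho=2\eta(s)=2^{-9}e^{-15s/m}$ and $\varepsilon=\rho/(20K\sqrt s)$. By the usual volume bound, the sphere $\{u:\|u\|_A=1\}$ has a deterministic $\varepsilon$-net $N$, in the norm $\|\cdot\|_A$, with
$$|N|\le(3/\varepsilon)^d=(60\sqrt s)^d\,e^s\rho^{-d}.$$
Apply Lemma 9 with $b=K^2$ to each point of $N$. The union of the resulting events has probability at most
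$$(60\sqrt s)^d(1+4s/d)\,e^s\,2^{7m/4}\rho^{m/4-d-2}\le(300s^{3/2})^d\,e^{-2s}\le e^{-s}.$$
The first inequality uses $m/4-d-2\ge m/5$ and $\rho^{m/5}=2^{-9m/5}e^{-3s}$. For the second, (4) with $\varepsilon=1/3$ gives $d\log(300s^{3/2})\le s/2+d\log300+\frac32d\log(3d)$, which is at most $s$ when $s\ge25D$.

Suppose that none of these events occurs, and that (6) and (7) hold. Fix $t$ as in (6) and $u$ with $\|u\|_A=1$. Choose $u'\in N$ with $\|u-u'\|_A\le\varepsilon$. By (6), we have $1\le\|u'\|_{V_t}^2\le K^2$ and
$$\|u-u'\|_{V_t}\le K\varepsilon\le\frac{\rho}{20\sqrt s}\|u\|_{V_t}.$$
Hence more than $m/2$ indices $j$ satisfy $|\langle u',S_t^j\rangle|>\rho\|u'\|_{V_t}\ge\frac34\rho\|u\|_{V_t}$. For these indices, (7) yields
$$|\langle u,S_t^j\rangle|\ge\tfrac34\rho\|u\|_{V_t}-5\sqrt s\,\|u-u'\|_{V_t}\ge\eta(s)\|u\|_{V_t}.$$
By homogeneity, this conclusion holds for every $u\in\mathbb R^d$. Taking $u=V_t^{-1}x$ gives (R3).

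The exceptional probabilities sum to at most $(m+3)e^{-s}$. ∎

### 3.4 Proof of Lemma 9: a time-uniform small-ball bound

Define
$$\varphi(y,h)=h^{-1/4}\exp\Big(-\frac{3y^2}{4h}\Big)\quad\text{for }h>0,\qquad\varphi(y,h)=0\quad\text{for }h\le0.$$
For uniform targets, this function plays the role that the heat kernel plays for Brownian motion.

**Claim 10.** *With $S$ and $U$ as in Lemma 8, for all $y,c,h\in\mathbb R$ and $u\in\mathbb R^d$,*
$$\mathbb E\varphi(y+cU,h)\le\varphi(y,h+c^2)\qquad\text{and}\qquad\mathbb E\varphi(\langle u,S\rangle,h)\le\varphi(0,h+\|u\|_2^2).$$

The claim is verified in Appendix B.

*Proof of Lemma 9.* For $h>0$ and $B\subset[m]$, let
$$M_t^{h,B}=\prod_{j\in B}h^{1/4}\,\varphi\big(\langle u,S_t^j\rangle,\ h-\|u\|^2_{V_t}\big).$$
The number $c=\langle u,X_t\rangle$ is $\mathcal F_{t-1}^+$-measurable, and $\|u\|_{V_t}^2=\|u\|_{V_{t-1}}^2+c^2$. The increments $cU_t^j$ of $\langle u,S_t^j\rangle$ are conditionally independent across $j$. By Claim 10, $M^{h,B}$ is therefore a nonnegative $(\mathcal F_t^+)_t$-supermartingale with $\mathbb EM_0^{h,B}\le1$.

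Let $h$ range over the values $(1+\rho^2)^{i+2}$, for integers $0\le i\le\log b/\log(1+\rho^2)$. There are at most $(1+2\log b)\rho^{-2}$ such values.

Suppose that the event of the lemma occurs at time $t$. Put $v=\|u\|^2_{V_t}\in[1,b]$, and let $B$ be the set of indices with $\langle u,S_t^j\rangle^2\le\rho^2v$. One of our values of $h$ satisfies $(1+\rho^2)v\le h\le(1+\rho^2)^2v$, and so
$$\rho^2v\le h-v\le3\rho^2h.$$
Each factor of $M_t^{h,B}$ is then at least
$$(3\rho^2)^{-1/4}e^{-3/4}\ge(8\rho)^{-1/2}\ge1.\tag{8}$$
As $|B|\ge m/2$, we get $M_t^{h,B}\ge(8\rho)^{-m/4}$. For a fixed pair $(h,B)$, Ville's inequality bounds the probability that this ever happens by $(8\rho)^{m/4}$. A union bound over $h$ and the $2^m=16^{m/4}$ sets $B$ proves the lemma. ∎

**Remark 8** (Gaussian perturbations). For standard Gaussian $S$ and $U$, replace $3y^2/(4h)$ by $y^2/(2h)$ in $\varphi$. Claim 10 then follows from the identity
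$$\mathbb Ee^{-(y+cU)^2/(2h)}=(1+c^2/h)^{-1/2}e^{-y^2/(2(h+c^2))},$$
and the lower bound (8) still applies. The only other property of the perturbation laws that we used is $1$-subgaussianity, in the proof of (R1). Hence Theorem 1 holds unchanged.

**Remark 9.** Lemma 9 is a two-sided counterpart of the exceedance bound of Janz et al. (2026), which rests on a Brownian embedding. For fixed $m$, our bound tends to zero with $\rho$, which is why $m$ need not depend on $\delta$. A one-sided bound cannot do this, since all $m$ projections start out negative with probability $2^{-m}$. Gaussian-shaped test functions were used for martingale small-ball estimates by Lee, Peres and Smart (2014).

## 4 Discussion

On a fixed action set, an ensemble of size $\Theta(d)$ is necessary and sufficient for Algorithm 1 to have $O(\sqrt T)$ expected regret. Order $d\log d$ models give the Thompson sampling dependence on $d$, up to logarithms of $d$ alone. We do not know whether $O(d)$ models can achieve the latter, and our bound remains a factor $\sqrt d\,(\log 2d)^{3/2}$ above the minimax rate. We have not optimised the constants.

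The fixed action set is essential to our construction of $H_k$. The schedule (1) is also designed for worst-case regret. Its rare large scales keep revisiting poor actions, so we would not expect logarithmic instance-dependent regret from it. Proposition 3 suggests that some such cost is inherent to an ensemble of fixed size, and determining the exact trade-off is an open question.

## Appendix A. Proof of Theorem 5: comparison theorem

All arguments in this appendix are pathwise. We begin by counting the rounds at each scale.

**Claim 11.** *For $0\le q\le k$, the number of $t\in\mathcal T_k$ with $\nu(t)=q$ lies between $\frac34 8^{k-q}$ and $8^{k-q}$. For $q>k$ it is zero. Consequently, $\sum_{t\in\mathcal T_k}r_{t-1}^2\le2r^28^k$.*

*Proof.* The number is $1$ for $q=k$, it is $6$ for $q=k-1$, and it is $\frac{49}{64}8^{k-q}$ for $q\le k-2$. The last assertion follows from $\sum_{q\ge0}4^q8^{-q}=2$. ∎

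Since $r_{t-1}\ge1$, condition (R1) implies that in every round $t$ of an $s$-regular block,
$$\|\theta_t^p-\theta^\star\|_{V_{t-1}}\le10\sqrt s\,r_{t-1}\qquad\text{for all }p.\tag{9}$$

**Lemma 12** (Lower bound on the design matrix). *Let $s\ge1$. If $k=0$, or if block $k-1$ is $s$-regular, then*
$$H_k\preceq Cd\,G(s)^2\,V_{n_{k-1}}\qquad\text{and}\qquad\|x^\star\|_{V_{n_{k-1}}^{-1}}\le C\,G(s)\,8^{-k/2}.$$

*Proof.* It suffices to prove the implication
$$\|v\|_{V_{n_{k-1}}}\le\frac1{CG(s)}\quad\Longrightarrow\quad\Psi_k(v)\le1.\tag{10}$$
The first assertion then follows from (3). The second follows by duality, since (2) gives $|\langle x^\star,v\rangle|\le8^{-k/2}\Psi_k(v)$.

For $k=0$, (10) holds because $V_0=I$, $\Psi_0(v)\le2\|v\|_2$ and $G(s)\ge1$. So let $k\ge1$ and write $\eta=\eta(s)$. Let $q_0\in\mathbb N$ be least with $2^{q_0}r\ge10\sqrt s/\eta$. Then
$$2^{q_0}\le20\,\eta^{-1}(1+\sqrt s/r).\tag{11}$$

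*One round.* Fix $t\in\mathcal T_{k-1}$ with $\nu(t)\ge q_0$, so that $5\sqrt s\le\eta r_{t-1}/2$. Fix also $x\in\mathcal X$. By (R3), at least a quarter of the pairs $p=(\xi,j)$ satisfy $\xi\langle x,\tilde\theta_{t-1}^j\rangle\ge\eta\|x\|_{V_{t-1}^{-1}}$. For each such pair, (R1) gives
$$\langle x,\theta_t^p\rangle\ge\langle x^\star,\theta^\star\rangle-\Delta(x)+\tfrac12\eta\,r_{t-1}\|x\|_{V_{t-1}^{-1}}.$$
On the other hand, since $X_t^p$ is greedy for $\theta_t^p$, (9) gives
$$\langle x,\theta_t^p\rangle\le\langle X_t^p,\theta_t^p\rangle\le\langle x^\star,\theta^\star\rangle+10\sqrt s\,r_{t-1}\|X_t^p\|_{V_{t-1}^{-1}}.$$
By the definition of $\bar w_t$, any set containing a quarter of the pairs contains one with $\|X_t^p\|_{V_{t-1}^{-1}}\le2\bar w_t$. Combining the two displays for that pair, we obtain
$$\frac\eta2\|x\|_{V_{t-1}^{-1}}-\frac{\Delta(x)}{r_{t-1}}\le20\sqrt s\,\bar w_t.$$
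Now let $v$ satisfy $\|v\|_{V_{n_{k-1}}}\le\eta/2$. Since $V_{t-1}\preceq V_{n_{k-1}}$, we have $|\langle x,v\rangle|\le\frac\eta2\|x\|_{V_{t-1}^{-1}}$. Maximising over $x$ yields
$$0\le f_{\nu(t)}(v)\le20\sqrt s\,\bar w_t.$$

*Summing over the block.* Square the last inequality and sum over all $t\in\mathcal T_{k-1}$ with $\nu(t)\ge q_0$. By Claim 11 and (R2),
$$\frac34\sum_{q_0\le q\le k-1}8^{k-1-q}f_q(v)^2\le4000s^2,$$
where the sum may be empty. Also, (2) gives $\sum_{q\ge k}8^{k-q}f_q(v)^2\le\frac87\|v\|_2^2\le1$. Hence $\sum_{q\ge q_0}8^{k-q}f_q(v)^2\le Cs^2$. Using $f_q\le f_{q+q_0}$, we conclude that
$$\Psi_k(v)^2\le1+8^{q_0}\sum_{q\ge q_0}8^{k-q}f_q(v)^2\le M^2,\qquad\text{where }M=C\,8^{q_0/2}s\ge1.$$
Since $\Psi_k$ is convex and vanishes at zero, $\Psi_k(v/M)\le1$. Thus $\Psi_k\le1$ on the $V_{n_{k-1}}$-ball of radius $\eta/(2M)$. By (11),
$$2M/\eta\le Cs\,\eta^{-5/2}(1+\sqrt s/r)^{3/2}\le CG(s),$$
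which proves (10). ∎

For the upper bound, let
$$Q_i=\sum_{t\in\mathcal T_i}\frac{\Delta(X_t)^2}{r_{t-1}^2}.$$

**Lemma 13** (Upper bound on the design matrix). *For every $k\in\mathbb N$,*
$$V_{n_k}\preceq\Big(5+4\sum_{i=0}^k2^{i-k}Q_i\Big)H_k.$$

*Proof.* Let $\|v\|_{H_k}\le1$, so that $\|v\|_2\le\Psi_k(v)\le1$ by (3). Fix $i\le k$ and put $a=\lfloor(k-i)/2\rfloor$. For $t\in\mathcal T_i$, the definition of $f_{\nu(t)+a}$ gives
$$|\langle X_t,v\rangle|\le f_{\nu(t)+a}(v)+2^{-a}\frac{\Delta(X_t)}{r_{t-1}}.$$
By Claim 11,
$$\sum_{t\in\mathcal T_i}f_{\nu(t)+a}(v)^2\le\sum_{q\ge0}8^{i-q}f_{q+a}(v)^2\le8^{i+a-k}\,\Psi_k(v)^2\le2^{i-k}.$$
Since $4^{-a}\le2\cdot2^{i-k}$, it follows that
$$\sum_{t\in\mathcal T_i}\langle X_t,v\rangle^2\le2^{i-k}(2+4Q_i).$$
Summing over $i$ and adding $\|v\|_2^2\le1$ gives the required bound on $\|v\|^2_{V_{n_k}}$. ∎

The discount $2^{i-k}$ in Lemma 13 is the purpose of the schedule (1). Rounds of an old block can be charged to the larger scales in $\Psi_k$, so the contributions of the blocks form a geometric series.

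**Lemma 14** (Gaps within a block). *Suppose that block $i$ is $s$-regular and, if $i\ge1$, that block $i-1$ is too. Then*
$$Q_i\le Cs\,G(s)^2\qquad\text{and}\qquad\sum_{t\in\mathcal T_i}\bar\Delta_t\le C\big(\sqrt s\,G(s)+rs\big)8^{i/2}.$$

*Proof.* Let $t\in\mathcal T_i$. Lemma 12 gives $\|x^\star\|_{V_{t-1}^{-1}}\le CG(s)8^{-i/2}$. Since $X_t^p$ is greedy for $\theta_t^p$,
$$\Delta(X_t^p)\le\langle x^\star,\theta^\star-\theta_t^p\rangle+\langle X_t^p,\theta_t^p-\theta^\star\rangle.\tag{12}$$
Taking $p=(\xi_t,J_t)$ and using (9), we get
$$\Delta(X_t)/r_{t-1}\le10\sqrt s\,\big(\|x^\star\|_{V_{t-1}^{-1}}+w_t\big).$$
Squaring and summing, with $|\mathcal T_i|\le8^i$ and (R2), gives $Q_i\le Cs(G(s)^2+s)\le CsG(s)^2$.

Next, average (12) over $p$. The signs cancel, so the average of $\theta_t^p$ is $\hat\theta_{t-1}$. By (R1), (9) and the Cauchy–Schwarz inequality,
$$\bar\Delta_t\le5\sqrt s\,\|x^\star\|_{V_{t-1}^{-1}}+10\sqrt s\,r_{t-1}\bar w_t.$$
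The second assertion follows on summing over $t$, since Claim 11 and (R2) give $\sum_{t\in\mathcal T_i}r_{t-1}\bar w_t\le(2r^28^i\cdot10s)^{1/2}$. ∎

*Proof of Theorem 5.* Since $m\ge200$, for $s\ge1$ and $n\ge0$ we have
$$s+n\le(1+n)s\qquad\text{and}\qquad G(s+n)\le(1+n)^{7/4}e^{n/5}G(s).$$
For $0\le n\le k$, Lemma 14 applies to block $k-n$ with the parameter $s+n+1$. As $e^{2/5}<2$,
$$\sum_{i=0}^k2^{i-k}Q_i\le Cs\,G(s)^2\sum_{n\ge0}2^{-n}(2+n)^{9/2}e^{2n/5}\le Cs\,G(s)^2.$$
Lemma 13 therefore gives $V_{n_k}\preceq CsG(s)^2H_k$. Lemma 12, with the parameter $s+1$, gives $H_k\preceq CdG(s)^2V_{n_{k-1}}$. Together, these prove the bound on $K_k$. In the same way,
$$\sum_{t=1}^{n_k}\bar\Delta_t\le C\big(\sqrt s\,G(s)+rs\big)8^{k/2}\sum_{n\ge0}8^{-n/2}(2+n)^{9/4}e^{n/5},$$
and the series converges. ∎

## Appendix B. Proofs of Lemmas 7 and 8 and Claim 10

*Proof of Lemma 7.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. By successive conditioning, both $\exp(\sum y_t-2\sum\bar y_t)$ and $\exp(\frac12\sum\bar y_t-\sum y_t)$ have mean at most one. Markov's inequality gives the two bounds. ∎

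*Proof of Lemma 8.* A standard Gaussian vector $W$ has the law of $\zeta S$, where $\zeta\ge0$ is independent of $S$ and $\mathbb E\zeta^2=1$. By Jensen's inequality applied to $\zeta^2$, every convex $\psi$ on $[0,\infty)$ satisfies
$$\mathbb E\psi(\langle u,S\rangle^2)\le\mathbb E\psi(\langle u,W\rangle^2).$$
The choices $\psi(z)=\cosh\sqrt z$ and $\psi(z)=e^{-z}$, together with the symmetry of $S$, give the first two bounds.

When $d=3$, a coordinate of $S/\sqrt3$ is uniform on $[-1,1]$. This gives the third bound, and the fourth for $y=0$. Finally, the average of $e^{-z^2}$ over an interval of given length is largest when the interval is centred at zero. The fourth bound therefore holds for all $y$. ∎

*Proof of Claim 10.* Both inequalities are trivial for $h\le0$. Let $h>0$, and put $\alpha=3/(4h)$ and $z=y/(1+c^2/h)$. We use the identity
$$(y+cU)^2=(y-z+cU)^2+2z(y+cU)-z^2.$$
By the Cauchy–Schwarz inequality and Lemma 8,
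$$\begin{aligned}\mathbb Ee^{-\alpha(y+cU)^2}&\le e^{\alpha z^2-2\alpha yz}\big(\mathbb Ee^{-4\alpha zcU}\big)^{1/2}\big(\mathbb Ee^{-2\alpha(y-z+cU)^2}\big)^{1/2}\\&\le e^{\alpha z^2-2\alpha yz}\,e^{\alpha z^2c^2/h}\,(1+c^2/h)^{-1/4}\\&=(1+c^2/h)^{-1/4}\exp\Big(-\frac{3y^2}{4(h+c^2)}\Big).\end{aligned}$$
Multiplying by $h^{-1/4}$ gives the first inequality. The second follows from Lemma 8, since
$$\mathbb Ee^{-\alpha\langle u,S\rangle^2}\le\Big(1+\frac{3\|u\|_2^2}{2h}\Big)^{-1/2}\le\Big(1+\frac{\|u\|_2^2}{h}\Big)^{-1/4}.\qquad∎$$

## Appendix C. Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* Part 1 is a special case of part 2, because $(2d)^{d/m}=e^{D/m}$.

For part 2, note that $\log m\le CD$. Taking $\delta=e^{-z}$ with $z\ge0$ gives $\ell\le CD+z$. Since $40/m\le1/5$, Theorem 1 yields
$$\mathbb P\big(R(T)>B\,(1+z)^{9/4}e^{z/5}\big)\le e^{-z},\qquad\text{where }B=Ce^{CD/m}D^{3/2}\sqrt T.$$
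Hence $\mathbb ER(T)\le B\int_0^\infty(1+z)^{9/4}e^{-4z/5}\,\mathrm dz\le CB$.

In part 3 we have $m\ge300D\ge200d$ and $\ell\le CL$, so the first assertion is immediate from Theorem 1. For the second, apply the first with failure probability $\delta/\log_2(4T)$ at each of the horizons $1,2,4,\dots,2^{\lceil\log_2T\rceil}$. There are at most $\log_2(4T)$ of these. Since $R$ is nondecreasing, the bound extends to all $\tau\in[T]$ at the cost of a factor $\sqrt2$. ∎

*Proof of Proposition 3.* For part 1, let $E$ be the span of $S_0^1,\dots,S_0^m$, and let $P$ be the orthogonal projection onto $E$. If $X_1,\dots,X_{t-1}\in E$, then $V_{t-1}^{-1}$ preserves $E$, so $\theta_t\in E$ and hence $X_t\in E$. By induction, all actions lie in $E$. The standard basis vectors satisfy $\sum_i\mathbb E\|Pe_i\|_2^2\le m$, so $\mathbb E\|Pe_i\|_2\le\sqrt{m/d}$ for some $i$. With $\theta^\star=e_i$, every action played has gap at least $1-\|Pe_i\|_2$.

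For parts 2 and 3, take $d=1$, $\mathcal X=\{0,1\}$, $\theta^\star=1/2$ and independent Rademacher noise. Playing $0$ costs $1/2$ and leaves every model unchanged.

For part 2, with probability $1/4$ we have $X_1=1$ and $Y_1=-1/2$. Conditionally on this, the variables $|S_1^j|$ are independent and uniform on $[0,2]$. They are therefore all below $1/(2\bar r)$ with conditional probability $(4\bar r)^{-m}$. On that event, by induction,
$$\theta_t=\tfrac12\big(-\tfrac12+r_{t-1}\xi_tS_1^{J_t}\big)<0\qquad\text{for all }2\le t\le T,$$
so $R(T)=(T-1)/2$.

For part 3, every $S_0^j$ equals $-1$ with probability $2^{-m}$. Without random signs, the learner then plays $0$ in every round, and $R(T)=T/2$. ∎
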